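\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\vv}{{\rm v}}

\begin{document}
\title[Wishart type products of dependent blocks]
{Fluctuations and large deviations of\\ Wishart type products of dependent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be the product of $p$ consecutive $n\times n$ blocks next to the diagonal of one compound Wishart matrix $G^*TG$, where $G$ is a complex Gaussian matrix with $m$ rows and $T$ is any invertible Hermitian matrix. These blocks are dependent. For fixed $m,n,T$ and $p\to\infty$, we find the exponential growth rate of the moments of $\|BB^*\|$ of every positive real order. For noninteger orders it is a {\it connection coefficient} of a second order Fuchsian equation. For integer orders it is given by the equilibrium of finitely many charges on an interval. The formula extends to negative moments of a diagonal entry of $BB^*$ and yields the large deviation principle for the logarithm of this entry when $m\geq n$. We also prove a joint central limit theorem for the logarithms of all nonzero singular values of $B$, and we express its whole covariance matrix by finite dimensional Gaussian integrals.
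\end{abstract}

\maketitle

\section{Introduction}
Long products of random matrices obey a law of large numbers, a central limit theorem and large deviation estimates under mild assumptions \cite{BQ,LP}. The constants in these theorems can rarely be computed. In arbitrary dimension, most solved models are {\it isotropic}: their factors are independent and rotationally invariant, which reduces the problem to sums of independent scalars (see, for instance, \cite{F1,F2,FZ,N}).

Lenczewski and Sa{\l}apata \cite{LS} studied {\it Wishart type products} $BB^*$, where
$$
B=B_p=X_1X_2\ldots X_p
$$
and $X_j$ is the $(j,j+1)$ block of a large Hermitian random matrix. For blocks of independent matrices, they expressed the limit moments through even free cumulants for every $p$. For blocks of one matrix, they solved the case $p=2$, met the Raney numbers there, and left longer products open. The present paper concerns the effect of this dependence on long products, with blocks of any fixed size $n$.

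We take the blocks from the compound Wishart matrix $Y=G^*TG$, where $G$ is a standard complex Gaussian matrix with $m$ rows and $T$ is an arbitrary invertible Hermitian matrix. This class is natural when $p\to\infty$. Indeed, by the classification in \cite{OV}, every ergodic unitarily invariant infinite Hermitian matrix is a limit in law of such matrices shifted by scalars, and scalars do not change $B$. The matrix $T$ will enter through the series
\begin{equation}\label{R}
R(w)=\sum_{j=1}^{\infty}\Tr(T^{2j})w^j,
\end{equation}
a finite dimensional counterpart of the series of even free cumulants in \cite{LS}.

The basic quantity is the growth rate
$$
\Lambda(a)=\lim_{p\to\infty}\big(\E\,(B_pB_p^*)_{1,1}^{a}\big)^{1/p},
$$
whose logarithm is called the {\it generalized Lyapunov exponent}. For $a>0$, the diagonal entry can be replaced by the norm, and thus $\Lambda(a)$ is also the growth rate of the moments $\E\,\Tr(BB^*)^a$. For independent copies of $X_1$, this rate is just $\E(X_1X_1^*)_{1,1}^a$. For dependent blocks, it is the leading eigenvalue of an integral operator on the projective space of $\C^m$.

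Our main result solves this eigenvalue problem for all $m,n,T$. Let $e_1<\ldots<e_d$ be the distinct eigenvalues of $T^{-2}$ and consider the equation
\begin{equation}\label{ode}
wP''+(n-R(w))P'+\sum_{i=1}^{d}\frac{c_i}{e_i-w}P=0,
\end{equation}
with real $c_i$ such that $\sum_ic_i=a(a+n+m-1)$. For exactly one choice of the $c_i$ it has a solution which is analytic on $(0,\infty)$ and positive on $[e_1,e_d]$. We show that, for noninteger $a>-\min\{m,n,(m+n-1)/2\}$,
$$
\Lambda(a)=\frac{\Gamma(n+a)^2}{\Gamma(n)^2}\,\frac{\sin \pi a}{\pi}\,\frac{P_{\infty}}{P_{\log}},
$$
where $P_\infty$ is the coefficient of $w^a$ in this solution at infinity and $P_{\log}$ is that of $\log w$ at zero. For natural $a$, the last two factors are replaced by $(w_1\ldots w_a)^{-1}$, where the $w_j$ are the equilibrium positions of $a$ charges on $(0,e_1)$. This gives the large deviation principle for $p^{-1}\log(BB^*)_{1,1}$ when $m\geq n$. It also gives a formula in terms of even free cumulants when $a$ and the multiplicities of fixed $e_i$ grow proportionally to $n$.

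Our second result concerns all nonzero singular values $s_1\geq s_2\geq\ldots$ of $B$. After centering and division by $\sqrt p$, the variables $\log(s_1\ldots s_k)^2$ are jointly Gaussian in the limit, with covariances
$$
\Sigma_{k,l}=\frac{d}{dq}\big(\gamma_k(q)+I_{k,l}(q)\big)\Big|_{q=n},\qquad k\leq l,
$$
where $\gamma_k(q)$ and $I_{k,l}(q)$ are explicit Gaussian integrals in which the block size is a real parameter $q$. For $k\neq l$, the general theory expresses such a covariance by a stationary measure on flags, for which we have no formula. We avoid this measure by varying the block size along a part of the product and reversing the order of the factors.

Let us mention the closest results for products that are not isotropic. For $2\times2$ matrices, explicit stationary measures were found by Marklof, Tourigny and Wo{\l}owski \cite{MTW}, and Comtet, Texier and Tourigny \cite{CTT} studied generalized Lyapunov exponents by means of representation theory. For the multichannel Schr\"odinger equation with white noise, Grabsch \cite{Gr} has recently computed the Lyapunov spectrum, and Fyodorov and Le Doussal \cite{FL} reduced signed moments of integer order to finite dimensional problems. We know of no earlier solution for all positive real orders, in arbitrary dimension, of a model with arbitrary anisotropy. The joint large deviations of several singular values are not determined here.

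Several of our tools are classical. Equation (\ref{ode}) is of Heine-Stieltjes type \cite[Section 6.8]{Sz}, and Lemma 3.1 is a version of Klein's oscillation theorem (see \cite{V}). Lemma 3.2 is the separation of variables in elliptic coordinates, known also from the Gaudin model \cite{Sk}. The idea that they apply to our operator was suggested by Whittaker's integral equations for Lam\'e functions \cite[Chapter 23]{WW} and by the dynamical operators of Tarasov and Varchenko \cite{TV}. In Lemma 5.2 we follow the solution of the cohomological equation given by Benoist and Quint \cite{BQ}, and our use of time reversal is akin to the fluctuation relation of Crooks \cite{Cr}.

The paper is organized as follows. Section 2 introduces the transfer operator. Section 3 is devoted to equation (\ref{ode}). In Section 4 we compute $\Lambda(a)$. Section 5 gives the covariance matrix, and Section 6 contains examples.

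We write $(n)_a=\Gamma(n+a)/\Gamma(n)$ and $\psi=\Gamma'/\Gamma$. A standard Gaussian matrix has independent complex Gaussian entries with mean zero and $\E|z|^2=1$.

\section{Transfer operators}
Split $G$ into independent standard Gaussian $m\times n$ matrices $G_1,G_2,\ldots$ and put $W_j=G_jG_j^*$. Then $X_j=G_j^*TG_{j+1}$ and
\begin{equation}\label{A}
B_p^*=A_pG_1,\qquad A_p=G_{p+1}^*T(W_pT)\ldots(W_2T).
\end{equation}
Let $\Pi_i$ be the spectral projection of $T^{-2}$ associated with $e_i$ and let $m_i$ be its rank. We identify (\ref{R}) with the rational function $R(w)=\sum_im_iw/(e_i-w)$. In Sections 2-4 we assume that
$$
a>a_0:=-\min\{n,(n+m-1)/2\}
$$
and we set $b=a+n-1$. Thus $b>-1$ and $a+b+m>0$.

\begin{Definition}
{\rm Let $\mathcal F_a$ be the space of continuous functions on $\C^m\setminus\{0\}$ such that $f(zv)=|z|^{2a}f(v)$ for all complex $z\neq0$, with the supremum norm on the unit sphere. Put
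$$
\mathcal Wf(v)=\E f(W_1v),\qquad \mathcal Lf(v)=\mathcal Wf(Tv).
$$
We call $\mathcal L$ the {\it transfer operator} and denote by $\Lambda(a)$ its spectral radius on $\mathcal F_a$.}
\end{Definition}

Let $\sigma$ be the uniform distribution on the unit sphere of $\C^m$. The phase invariant functions in $L^2(\sigma)$ form the orthogonal sum of the spaces $\mathcal H_l$ of spherical harmonics of bidegree $(l,l)$.

\begin{Lemma}
For $f\in\mathcal F_a$ and $|v|=1$,
\begin{equation}\label{W}
\mathcal Wf(v)=\frac{\Gamma(a+b+m)}{\Gamma(n)\Gamma(m)}\int|v^*y|^{2b}f(y)\,d\sigma(y).
\end{equation}
This operator acts on $\mathcal H_l$ as multiplication by
$$
\kappa_l=\frac{\Gamma(a+b+m)\Gamma(b+1)^2}{\Gamma(n)\Gamma(b+1-l)\Gamma(b+m+l)}.
$$
\end{Lemma}
{\it Proof.}
The case $m=1$ is immediate, so let $m\geq2$. We have $W_1v=\rho(\rho v+\xi)$, where $\rho=|G_1^*v|$ and $\xi$ is an independent standard Gaussian vector in $v^\perp$. The variables $s=\rho^2+|\xi|^2$ and $t=\rho^2/s$ are independent, with laws Gamma$(n+m-1)$ and Beta$(n,m-1)$. Moreover, $|W_1v|^2=ts^2$, and $t=|v^*y|^2$ for the direction $y$ of $W_1v$. Under $\sigma$, the variable $|v^*y|^2$ has law Beta$(1,m-1)$. Comparing the two densities and integrating over $s$, we get (\ref{W}).

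By the Funk-Hecke formula, the integral in (\ref{W}) multiplies $\mathcal H_l$ by $\int_0^1t^bJ_l(t)(m-1)(1-t)^{m-2}dt$, where
$$
J_l(t)=\frac{(-1)^l}{(m-1)_l}(1-t)^{2-m}\frac{d^l}{dt^l}\big(t^l(1-t)^{l+m-2}\big).
$$
Integrating by parts $l$ times, we obtain a beta integral, which gives $\kappa_l$.
\hfill$\blacksquare$\\

Let us check that $\Lambda(a)$ has the meaning given in the Introduction.

\begin{Proposition}
The number $\Lambda(a)$ is the only eigenvalue of $\mathcal L$ with a positive eigenfunction. It is analytic in $a>a_0$ and tends to infinity as $a\downarrow a_0$. The sequences
$$
\Lambda(a)^{-p}\,\E(B_pB_p^*)_{1,1}^a\quad{\rm and}\quad\Lambda(a)^{-p}\,\E\|B_pB_p^*\|^{a}
$$
are bounded away from zero and infinity if, in addition, $a>-m$ and $a>-1$, respectively.
\end{Proposition}
{\it Proof.}
Formula (\ref{W}) is a convolution with an integrable kernel which is positive almost everywhere. Hence $\mathcal L$, viewed on the projective space, is compact, strongly positive and analytic in $a$. By the Krein-Rutman theorem, $\Lambda(a)$ is a simple eigenvalue and the only one with a positive eigenfunction $f$. Therefore it is analytic. Next, $\Lambda(a)\geq\kappa_0\min_ie_i^{-a}$, and $\kappa_0\to\infty$ as $a\downarrow a_0$.

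Let $f_0(v)=|Tv|^{2a}$ and let $\xi$ be the first column of $G_1$. By (\ref{A}),
$$
\E(B_pB_p^*)_{1,1}^a=(n)_a\,\E(\mathcal L^{p-1}f_0)(\xi).
$$
The ratio $f_0/f$ lies between two positive constants and $\E f(\xi)<\infty$ for $a>-m$, which gives the first estimate. Finally, by unitary invariance, $(B_pB_p^*)_{1,1}$ has the law of $\sum_is_i^2|y_i|^2$, where $y$ is an independent uniform unit vector in $\C^n$. This sum lies between $s_1^2|y_1|^2$ and $s_1^2$, and $\E|y_1|^{2a}<\infty$ for $a>-1$.
\hfill$\blacksquare$

\section{Separation of variables}
Equation (\ref{ode}) is Fuchsian. At $e_i$ its exponents are $0$ and $1-m_i\leq0$. Thus the solutions analytic at $e_i$ form a line, and the nonzero ones do not vanish there. At infinity the exponents correspond to $w^a$ and $w^{-b-m}$, of which the first dominates. At zero they are $0$ and $1-n$. Therefore, the following definition makes sense.

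\begin{Definition}
{\rm Let $P$ be a solution of (\ref{ode}) analytic on $(0,\infty)$. Near zero, write
$$
P(w)=w^{1-n}P_1(w)+P_0(w)\log w,
$$
where $P_0,P_1$ are analytic, and put
$$
P_{\log}=P_0(0),\qquad P_\infty=\lim_{w\to\infty}w^{-a}P(w).
$$
We call $P$ a {\it ground state of order} $a$ if it is positive on $[e_1,e_d]$.}
\end{Definition}

\begin{Lemma}
There is exactly one real vector $(c_1,\ldots,c_d)$ with sum $a(b+m)$ for which (\ref{ode}) has a ground state. The ground state is unique up to a positive factor.
\end{Lemma}
{\it Proof.}
For $d=1$ there is nothing to prove. For $d\geq2$, write
$$
\sum_i\frac{c_i}{e_i-w}=\frac{V_0(w)+V(w)}{\prod_i(e_i-w)},
$$
where $V_0$ is fixed and $V$ runs over real polynomials of degree at most $d-2$. Put $\omega=w^n\prod_i|e_i-w|^{m_i}$ and $\varrho=w^{n-1}\prod_i|e_i-w|^{m_i-1}$. On $I_j=(e_j,e_{j+1})$, equation (\ref{ode}) reads
$$
-(\omega P')'=(-1)^j(V_0+V)\varrho P.
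$$
Let $\lambda_j(V)$ be the minimum of
$$
\int_{I_j}\big(\omega P'^2-(-1)^j(V_0+V)\varrho P^2\big)dw\quad{\rm subject\;to}\quad\int_{I_j}\varrho P^2dw=1.
$$
Up to factors bounded away from zero and infinity, $\omega$ and $\varrho$ are the weights of a Jacobi operator. Hence the form domain is compactly embedded in $L^2(\varrho)$, and there is a minimizer which is positive on $I_j$. It solves the equation with $V+(-1)^j\lambda_j(V)$ in place of $V$. It is analytic at both endpoints, since $\int\omega P'^2=\infty$ for the singular Frobenius solutions. Conversely, if the equation has a positive solution analytic on the closure of $I_j$, then pairing it with the minimizer gives $\lambda_j(V)=0$. Analytic solutions on neighboring intervals agree up to a factor. Thus we have to show that
$$
\lambda=(\lambda_1,\ldots,\lambda_{d-1}):\mathbb R^{d-1}\to\mathbb R^{d-1}
$$
has exactly one zero.

This map is continuous. A nonzero polynomial of degree at most $d-2$ has constant sign on at least one of the $d-1$ intervals $I_j$. Applying this to the difference of two polynomials, we see that $\lambda$ is injective.

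It is also proper. Indeed, let $\|V_k\|\to\infty$. Along a subsequence, $V_k/\|V_k\|\to V_\infty\neq0$ and all $(-1)^jV_k$ have the same constant sign on one $I_j$. If this sign is positive, then a constant test function shows that $\lambda_j(V_k)\to-\infty$. If it is negative and $\lambda_j(V_k)$ stays bounded, then the minimizers are bounded in the form domain. They have a limit point $P\neq0$ in $L^2(\varrho)$ with $\int_{I_j}|V_\infty|\varrho P^2=0$, which is impossible.

By the invariance of domain, the range of $\lambda$ is open. Since it is also closed, $\lambda$ is a bijection.
\hfill$\blacksquare$\\

We now build from $P$ a function of $u\in\mathbb R^d$. Define $z_1,\ldots,z_d$ by
\begin{equation}\label{chi}
\chi(w):=1-\sum_{i=1}^d\frac{e_iu_i}{e_i-w}=\prod_{j=1}^d\frac{w-z_j}{w-e_j}
\end{equation}
and put
$$
\Psi(u)=P(z_1)\ldots P(z_d).
$$
Note that
\begin{equation}\label{vieta}
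\sum_jz_j=\sum_ie_i(1-u_i),\qquad\prod_jz_j=\Big(1-\sum_iu_i\Big)\prod_ie_i.
\end{equation}
If all $u_i$ are positive or all are negative, then each interval $(e_j,e_{j+1})$ contains a zero of $\chi$. The remaining zero lies in $(0,e_1)$ in the first case, provided $\sum_iu_i<1$, and in $(e_d,\infty)$ in the second. Hence all $z_j$ are positive on the set
$$
\Omega=\Big\{u\geq0:\sum_iu_i<1\Big\}\cup\{u\leq0\}.
$$
They are the eigenvalues of the matrix $M(u)=(e_i(\delta_{i,k}-u_i))_{i,k}$. Thus $\Psi(u)=\det P(M(u))$, and by the holomorphic functional calculus $\Psi$ is analytic in a neighborhood of $\Omega$, including the origin.

\begin{Lemma}
Let $P$ be a solution of (\ref{ode}) analytic on $(0,\infty)$. Then $\mathcal D\Psi=-a(b+m)\Psi$ on $\Omega$, where
$$
\mathcal D=\sum_{i,k}(u_i\delta_{i,k}-u_iu_k)\partial_i\partial_k+\sum_i\big(m_i-(n+m)u_i\big)\partial_i.
$$
\end{Lemma}
{\it Proof.}
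By analyticity, we may assume that all $u_i>0$, so that the $z_j$ are distinct. Put
$$
[F,F_1]=\sum_{i,k}(u_i\delta_{i,k}-u_iu_k)\partial_iF\,\partial_kF_1
$$
and $t_i(w)=e_i/(e_i-w)$. Primes denote derivatives in $w$. We have $\partial_i\chi(w)=-t_i(w)$ and $\partial_iz_j=t_i(z_j)/\chi'(z_j)$. The identity
$$
t_i(w)t_i(z)=\frac{wt_i(w)-zt_i(z)}{w-z}
$$
gives
$$
[\chi(w),z_j]=\frac{z_j\chi(w)}{\chi'(z_j)(w-z_j)}.
$$
Consequently,
$$
[z_k,z_j]=-\frac{\delta_{j,k}z_j}{\chi'(z_j)},\qquad[\chi'(w),z_j]\big|_{w=z_j}=\frac{z_j\chi''(z_j)}{2\chi'(z_j)}.
$$
Applying $\mathcal D$ to the identity $\chi(z_j)=0$, we get, at $w=z_j$,
$$
\mathcal D\chi(w)+\chi'(w)\mathcal Dz_j+2[\chi'(w),z_j]+\chi''(w)[z_j,z_j]=0.
$$
The last two terms cancel. The first one equals $n-R(z_j)$, since $\sum_im_it_i=m+R$. Hence, in the coordinates $z_j$,
$$
\mathcal D=-\sum_j\frac1{\chi'(z_j)}\Big(z_j\frac{\partial^2}{\partial z_j^2}+(n-R(z_j))\frac{\partial}{\partial z_j}\Big),
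$$
and (\ref{ode}) yields
$$
\mathcal D\Psi=\Psi\sum_ic_i\sum_j\frac{1}{(e_i-z_j)\chi'(z_j)}.
$$
The inner sum is the sum of the finite residues of $1/((e_i-w)\chi(w))$, which behaves like $-1/w$ at infinity. It is therefore equal to $-1$.
\hfill$\blacksquare$

\section{Moments and large deviations}
The set $\Omega$ has two ends, the face $\sum_iu_i=1$ and the infinity of the negative orthant. We shall see that $\Psi$ has boundary values $f$ and $f\circ T^{-1}$ there, for one function $f$. On the other hand, the equation of Lemma 3.2 does not contain the numbers $e_i$, and it carries one boundary value to the other by a multiple of $\mathcal W$.

For $v\neq0$, let $\zeta_1(v),\ldots,\zeta_{d-1}(v)$ be the zeros of the polynomial
$$
\sum_i|\Pi_iv|^2\prod_{k\neq i}(e_k-w).
$$
They interlace the $e_i$ and thus lie in $[e_1,e_d]$.

\begin{Theorem}
Let $a>a_0$ be noninteger and let $P$ be the ground state of order $a$. Then $P_{\log}\neq0$ and
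$$
\Lambda(a)=(n)_a^2\,\frac{\sin\pi a}{\pi}\,\frac{P_\infty}{P_{\log}}.
$$
The associated eigenfunction of $\mathcal L$ is
\begin{equation}\label{f}
f(v)=|v|^{2a}P(\zeta_1(v))\ldots P(\zeta_{d-1}(v)).
\end{equation}
\end{Theorem}
{\it Proof.}
Clearly, $f\in\mathcal F_a$ and $f>0$. Let $u(v)=(|\Pi_1v|^2,\ldots,|\Pi_dv|^2)$ and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\sigma)$. For $H\in\mathcal H_l$, the function
$$
\varphi(r)=\int\Psi(ru(y))\overline{H(y)}\,d\sigma(y)
$$
is analytic on $(-\infty,1)$. We compute its behavior at both ends in two ways.

{\it Radial equation.} On functions of $u(v)$, the operator $\sum_i(u_i\partial_i^2+m_i\partial_i)$ is one quarter of the Laplacian of $\C^m$. In the variable $r=|v|^2$, it acts on the $\mathcal H_l$ component as $r\partial_r^2+m\partial_r-l(l+m-1)/r$. The rest of $\mathcal D$ is $-r^2\partial_r^2-(n+m)r\partial_r$. By Lemma 3.2,
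$$
r(1-r)\varphi''+(m-(n+m)r)\varphi'+\Big(a(b+m)-\frac{l(l+m-1)}{r}\Big)\varphi=0
$$
for $0<r<1$. Since $\varphi$ is analytic at zero, there is a constant $C$ such that
\begin{equation}\label{hyp}
\varphi(r)=Cr^l\,{}_2F_1(l-a,\,l+b+m;\,2l+m;\,r)
\end{equation}
for all $r<1$. Put $C_1=(-1)^lC\,\Gamma(2l+m)/\Gamma(l+m+a)$.

{\it The end $r\to-\infty$.} Let $u=ru(y)$ in (\ref{chi}) and note that $e_i|\Pi_iy|^2=|\Pi_iT^{-1}y|^2$. Then $d-1$ of the zeros converge to the numbers $\zeta_j(T^{-1}y)$. By (\ref{vieta}), the last one is $|r||T^{-1}y|^2+O(1)$. Hence $|r|^{-a}\Psi(ru(y))\to P_\infty f(T^{-1}y)$ boundedly. In (\ref{hyp}) we use the formula
$$
\lim_{r\to-\infty}|r|^{\alpha}{}_2F_1(\alpha,\beta;\gamma;r)=\frac{\Gamma(\gamma)\Gamma(\beta-\alpha)}{\Gamma(\beta)\Gamma(\gamma-\alpha)},
$$
valid for $\beta>\alpha$ \cite[15.3.4, 15.1.20]{AS}. This gives
\begin{equation}\label{end1}
P_\infty\langle f\circ T^{-1},H\rangle=C_1\frac{\Gamma(a+b+m)}{\Gamma(b+m+l)}.
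\end{equation}

{\it The end $r\to1$.} For $r=1$ we have $\chi(w)=-w\sum_i|\Pi_iy|^2/(e_i-w)$, so the $z_j$ are $0$ and the $\zeta_j(y)$. The first zero is simple and separated from the others, uniformly in $y$. Hence this zero and the product of the values of $P$ at the other zeros are analytic in $r$ near $1$. By (\ref{vieta}), the small zero is $1-r$ times a positive analytic function. It follows that
$$
\varphi(r)=(1-r)^{1-n}\varphi_1(r)+\varphi_0(r)\log(1-r),
$$
with $\varphi_0,\varphi_1$ analytic at $1$ and $\varphi_0(1)=P_{\log}\langle f,H\rangle$.

Such a decomposition is unique. For ${}_2F_1(\alpha,\beta;\gamma;r)$ with $\gamma-\alpha-\beta=1-n$, as in (\ref{hyp}), the coefficient of the logarithm at $r=1$ is
$$
\frac{(-1)^n\Gamma(\gamma)}{\Gamma(n)\Gamma(\alpha-n+1)\Gamma(\beta-n+1)}
$$
by \cite[15.3.10, 15.3.12]{AS}. In our case $\alpha-n+1=l-b$ and $\beta-n+1=l+m+a$. The reflection formula for $\Gamma(l-b)$ now gives
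\begin{equation}\label{end2}
P_{\log}\langle f,H\rangle=C_1\frac{\Gamma(b+1-l)}{\Gamma(n)}\,\frac{\sin\pi a}{\pi}.
\end{equation}

{\it Comparison.} For $H=1$ we have $C=\Psi(0)=\prod_iP(e_i)>0$, and thus $P_{\log}\neq0$ by (\ref{end2}). Eliminating $C_1$ from (\ref{end1}) and (\ref{end2}), we obtain
$$
\kappa_l\langle f,H\rangle=(n)_a^2\,\frac{\sin\pi a}{\pi}\,\frac{P_\infty}{P_{\log}}\,\langle f\circ T^{-1},H\rangle.
$$
By Lemma 2.1, the left-hand side is $\langle\mathcal Wf,H\rangle$. The factor on the right depends neither on $l$ nor on $H$. Therefore $\mathcal Wf$ is this multiple of $f\circ T^{-1}$, and $\mathcal Lf$ is the same multiple of $f$. Since $f>0$, Proposition 2.1 completes the proof.
\hfill$\blacksquare$\\

At integer points, $\Lambda$ is determined by continuity. At the positive ones, there is a simpler formula.

\begin{Theorem}
Let $a\in\mathbb N$ and let $0<w_1<\ldots<w_a<e_1$ be the unique maximizer of
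$$
\prod_{j=1}^aw_j^n\det(I-w_jT^2)\prod_{i<j}(w_j-w_i)^2.
$$
Then
$$
\Lambda(a)=\frac{\big(n(n+1)\ldots(n+a-1)\big)^2}{w_1w_2\ldots w_a}.
$$
\end{Theorem}
{\it Proof.}
The logarithm of the product is strictly concave and tends to $-\infty$ at the boundary. Hence the maximizer is unique, and it satisfies
\begin{equation}\label{bethe}
\sum_{i\neq j}\frac{2}{w_j-w_i}=\frac{R(w_j)-n}{w_j},\qquad 1\leq j\leq a.
\end{equation}
Following Stieltjes, put $P(w)=\prod_j(w-w_j)$. By (\ref{bethe}), the rational function $(wP''+(n-R)P')/P$ has no poles other than simple poles at the $e_i$. It behaves like $a(b+m)/w$ at infinity. Thus $P$ is the ground state of order $a$, with $P_\infty=1$.

Define $f$ by (\ref{f}) and repeat the previous proof. Formulas (\ref{hyp}) and (\ref{end1}) are unchanged. Now $\varphi$ is a polynomial of degree at most $a$, since $\Psi$ is a multiple of $\prod_j\chi(w_j)$, and $\varphi(1)=P(0)\langle f,H\rangle$. If $l>a$, then $C=0$, so $\langle f,H\rangle=\langle f\circ T^{-1},H\rangle=0$. If $l\leq a$, then the Chu-Vandermonde identity gives
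$$
P(0)\langle f,H\rangle=(-1)^aC_1\frac{\Gamma(b+1-l)}{\Gamma(n)}
$$
in place of (\ref{end2}). Therefore $\mathcal Lf=(-1)^a(n)_a^2P(0)^{-1}f$.
\hfill$\blacksquare$

\begin{Corollary}
If $m\geq n$, then $p^{-1}\log(B_pB_p^*)_{1,1}$ satisfies the large deviation principle on $\mathbb R$ with speed $p$ and rate function
$$
\mathcal I(x)=\sup_{a>a_0}\big(ax-\log\Lambda(a)\big).
$$
\end{Corollary}
{\it Proof.}
We have $a_0\geq-m$. By Proposition 2.1, $p^{-1}\log\E(B_pB_p^*)_{1,1}^a$ converges to $\log\Lambda(a)$ for $a>a_0$. This function is differentiable and tends to infinity at $a_0$. By Jensen's inequality, the limit is then infinite for $a\leq a_0$. The G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the assertion.
\hfill$\blacksquare$\\

Let us now pass to large blocks. Suppose that $e_1,\ldots,e_d$ are fixed and $m_i/n\to\theta_i>0$. Then $n^{-1}R$ converges to
$$
\widetilde R(w)=\sum_i\frac{\theta_iw}{e_i-w}=\sum_{j=1}^\infty r_{2j}w^j,
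$$
where the $r_{2j}$ are the limit even free cumulants of $n^{-1}G_1^*TG_1$. This is the series denoted by $R_{\widetilde\nu}$ in \cite{LS}. Put $Q(w)=-\log w-\sum_i\theta_i\log(e_i-w)$, and let $\tau_t$ minimize
$$
-\iint\log|w-z|\,d\tau(w)d\tau(z)+\int Q\,d\tau
$$
among measures of mass $t$ on $(0,e_1)$. Since $Q$ is convex and infinite at both endpoints, the support of $\tau_t$ is an interval $[w_-(t),w_+(t)]\subset(0,e_1)$. The arcsine law $\omega_t$ on this interval satisfies
$$
\int\frac{\widetilde R(w)-1}{w}\,d\omega_t(w)=0,\qquad\int\widetilde R(w)\,d\omega_t(w)=1+2t,
$$
see \cite[Section IV.1]{ST}.

\begin{Corollary}
Under the above assumptions, if $a\in\mathbb N$ and $a/n\to\alpha>0$, then
$$
\lim_{n\to\infty}\frac1n\log\frac{\Lambda(a)}{n^{2a}}=2\int_0^\alpha\log\frac{2(1+t)}{\sqrt{w_-(t)}+\sqrt{w_+(t)}}\,dt.
$$
\end{Corollary}
{\it Proof.}
The $w_j$ of Theorem 4.2 are weighted Fekete points, so $n^{-1}\sum_j\delta_{w_j}\to\tau_\alpha$ weakly, as in \cite[Section III.1]{ST}. Summing (\ref{bethe}) with weights $1$ and $w_j$, we get
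$$
n\sum_j\frac1{w_j}=\sum_j\frac{R(w_j)}{w_j},\qquad\sum_jR(w_j)=a(n+a-1).
$$
Since $R(w)/w\leq(m+R(w))/e_1$ on $(0,e_1)$, we have $\sum_j1/w_j=O(n)$. Hence $n^{-1}\sum_j\log w_j\to\int\log w\,d\tau_\alpha$. By the theorem of Buyarov and Rakhmanov \cite{BR}, $\tau_\alpha=\int_0^\alpha\omega_t\,dt$. Finally,
$$
\int\log w\,d\omega_t=2\log\frac{\sqrt{w_-(t)}+\sqrt{w_+(t)}}2,
$$
and $n^{-1}\log((n)_a/n^a)\to\int_0^\alpha\log(1+t)dt$.
\hfill$\blacksquare$

\section{Fluctuations of singular values}
We fix $m,n,T$ again and study the variables
$$
S_k(p)=\log\big(s_1(B_p)\ldots s_k(B_p)\big)^2,\qquad1\leq k\leq N:=\min\{m,n\}.
$$
For a matrix $\Xi$ of full column rank, put $\vv(\Xi)=\log\det\Xi^*\Xi$, and let $\Xi_{[k]}$ consist of its first $k$ columns. For $m\times k$ matrices, put
$$
g(\Xi)=\vv(T\Xi),\qquad h(\Xi,\Theta)=\log|\det\Xi^*T\Theta|^2.
$$
The function $h$ is symmetric. If the columns of $E$ form an orthonormal basis of the range of $T\Xi$, then
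\begin{equation}\label{E}
h(\Xi,\Theta)-g(\Xi)=\log|\det E^*\Theta|^2.
\end{equation}
Let $\mathcal G_k$ be the standard Gaussian measure on $m\times k$ matrices.

\begin{Definition}
{\rm For $k\leq N$ and real $q$ with $|q-n|<1/4$, define a probability measure and a Markov kernel by
\begin{eqnarray*}
\mu_{k,q}(d\Xi)&=&Z_k(q)^{-1}e^{(q-k)g(\Xi)}\,\mathcal G_k(d\Xi),\\
K_{k,q}(\Xi,d\Theta)&=&N_k(q)^{-1}e^{(q-k)(h(\Xi,\Theta)-g(\Xi))}\,\mathcal G_k(d\Theta),
\end{eqnarray*}
where
$$
Z_k(q)=\int\det(\Xi^*T^2\Xi)^{q-k}\,\mathcal G_k(d\Xi),\qquad N_k(q)=\prod_{i=0}^{k-1}\frac{\Gamma(q-i)}{\Gamma(k-i)}.
$$
For $k\leq l\leq N$, put
\begin{eqnarray*}
\gamma_k(q)&=&\frac d{dq}\log\big(N_k(q)Z_k(q)\big),\\
I_{k,l}(q)&=&\iint h(\Xi,\Theta_{[k]})\,\mu_{k,q}(d\Xi)\,\mu_{l,q}(d\Theta).
\end{eqnarray*}}
\end{Definition}

The densities of $\mu_{k,q}$ and $K_{k,q}(\Xi,\cdot)$ are bounded in $L^2(\mathcal G_k)$, and the second one depends on $\Xi$ only through its range. The density of $\mu_{k,q}(d\Xi)K_{k,q}(\Xi,d\Theta)$ is $e^{(q-k)h}/(N_kZ_k)$. Hence $K_{k,q}$ is reversible with respect to $\mu_{k,q}$, and $\gamma_k(q)$ is the mean of $h$ over one step of the stationary chain.

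\begin{Theorem}
As $p\to\infty$, the vector $p^{-1/2}(S_k(p)-p\gamma_k(n))_{k\leq N}$ converges in law to a centered Gaussian vector with covariances
$$
\Sigma_{k,l}=\gamma_k'(n)+I_{k,l}'(n),\qquad k\leq l.
$$
\end{Theorem}

\begin{Remark}
{\rm If $\Xi$ and $\Theta$ are independent, with laws $\mu_{k,n}$ and $\mu_{l,n}$, then this formula reads
$$
\Sigma_{k,l}=\sum_{i=0}^{k-1}\psi'(n-i)+{\rm Var}\,g(\Xi)+\Cov\big(h(\Xi,\Theta_{[k]}),\,g(\Xi)+g(\Theta)\big).
$$}
\end{Remark}

We need three lemmas. The first one embeds the chains of Definition 5.1 in the matrix model and in each other. By a {\it random basis} of a subspace we mean a matrix whose columns form a uniformly chosen orthonormal basis of it.

\begin{Lemma}
Let $k\leq l\leq N$.
\begin{enumerate}
\item[(a)] Let $\Xi$ be an $m\times k$ matrix of rank $k$ and let $U'$ be a random basis of the range of $G_1^*T\Xi$. Then $\Xi'=G_1U'$ has law $K_{k,n}(\Xi,\cdot)$, and $W_1T\Xi=\Xi'(\Xi'^*T\Xi)$.
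\item[(b)] Let $\Xi$ be an $m\times l$ matrix of rank $l$, let $\Theta$ have law $K_{l,q}(\Xi,\cdot)$ and let $U$ be an $l\times k$ isometry. If $U'$ is a random basis of the range of $\Theta^*T\Xi U$, then $\Theta U'$ has law $K_{k,q}(\Xi U,\cdot)$.
\end{enumerate}
\end{Lemma}
{\it Proof.}
We begin with (b). Choose an orthonormal basis of $\C^m$ whose first $k$ and first $l$ vectors span the ranges of $T\Xi U$ and $T\Xi$, respectively. Split $\Theta$ accordingly into blocks $\Theta_1,\Theta_2,\Theta_3$ of $k$, $l-k$ and $m-l$ rows. Then $U'$ is a random basis of the range of $\Theta_1^*$. Complete it to a unitary matrix $(U',U'')$ which is a function of $U'$. Since $\Theta_1U''=0$, the density of $\Theta$ with respect to $\mathcal G_l$ is proportional to
$$
\det(\Theta_1\Theta_1^*)^{q-l}\,|\det\Theta_2U''|^{2(q-l)}.
$$
Therefore $\Theta_1U'$, $\Theta_2U'$ and $\Theta_3U'$ are independent, and the last two are standard Gaussian. The law of the square matrix $\Theta_1U'$ is right unitarily invariant, and $M=\Theta_1\Theta_1^*$ has Lebesgue density proportional to $(\det M)^{q-k}e^{-\Tr M}$. These properties characterize $K_{k,q}(\Xi U,\cdot)$.

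In (a) the same argument applies to $G_1$, with no weight and no block $\Theta_2$. The last identity holds since $U'U'^*$ fixes $G_1^*T\Xi$.
\hfill$\blacksquare$\\

For fixed $k$, we write $K_q=K_{k,q}$ and $\mu_q=\mu_{k,q}$, and we set
$$
\phi_q(\Xi)=\int h(\Xi,\Theta)\,\mu_q(d\Theta),\qquad J(q,q')=\int\phi_{q'}\,d\mu_q.
$$
The function $J$ is symmetric. By (\ref{E}) and the Cauchy-Schwarz inequality, $\phi_q-g$ is a bounded function of the range of $\Xi$. All these objects extend holomorphically to complex parameters near $n$.

\begin{Lemma}
It holds that
\begin{equation}\label{poisson}
\int\big(h(\Xi,\Xi')+\phi_q(\Xi')\big)K_q(\Xi,d\Xi')=\phi_q(\Xi)+\gamma_k(q).
\end{equation}
Moreover, there is $\rho<1$ such that, uniformly in $q,q'$ from a complex neighborhood of $n$, the powers of $K_q$ are bounded on continuous functions on the Grassmannian and
\begin{equation}\label{mix}
\sup_\Xi|K_q^j\phi_{q'}(\Xi)-J(q,q')|=O(\rho^j),\qquad j\geq1.
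\end{equation}
\end{Lemma}
{\it Proof.}
Let $F(\Xi,\Theta)=\int(h(\Xi,\Xi')+h(\Xi',\Theta))K_q(\Xi,d\Xi')$. By (\ref{E}), $F(\Xi,\Theta)-g(\Xi)-g(\Theta)$ is a unitarily invariant function of the ranges of $T\Xi$ and $T\Theta$. Any two subspaces of equal dimension are interchanged by some unitary matrix, so $F$ is symmetric. The integral of $F(\Xi,\Theta)$ with respect to $\mu_q(d\Theta)$ is the left-hand side of (\ref{poisson}). By stationarity, the integral of $F(\Theta,\Xi)$ is the right-hand side.

On the Grassmannian of $k$-dimensional subspaces, $K_q$ is a normalized convolution with the integrable kernel $|\det E^*E'|^{2(q-k)}$, composed with the action of $T$. It is compact, holomorphic in $q$, and strongly positive at $q=n$. Thus $1$ is a simple eigenvalue of $K_n$ and the rest of its spectrum lies in a smaller disc. Since $K_q1=1$ and $\mu_qK_q=\mu_q$ also for complex $q$, the same is true near $n$, with spectral projection given by $\mu_q$. We apply this to $K_q\phi_{q'}$. This is a continuous and uniformly bounded function on the Grassmannian, because $\phi_{q'}$ is bounded in $L^2(\mathcal G_k)$ and the density of $K_q(\Xi,\cdot)$ is bounded and continuous there as a function of the range of $\Xi$.
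\hfill$\blacksquare$\\

We write $F_p\approx F_p'$ if the sequence $F_p-F_p'$ is bounded in $L^2$.

\begin{Lemma}
If $\Xi$ is independent of $G_2,G_3,\ldots$ and has a density in $L^2(\mathcal G_k)$, then $\vv(A_p\Xi)\approx S_k(p)$.
\end{Lemma}
{\it Proof.}
By Lemma 5.1(a), $A_p$ has rank at least $k$ almost surely. Let $L_p=\log\|\wedge^kA_p\|^2$ and let $E$ consist of the first $k$ right singular vectors of $A_p$. Then
$$
\log|\det E^*\Xi|^2\leq\vv(A_p\Xi)-L_p\leq\vv(\Xi).
$$
Under $\mathcal G_k$, both bounds have finite fourth moments which do not depend on $E$. By the Cauchy-Schwarz inequality, $\vv(A_p\Xi)\approx L_p$. In particular, this holds for $\Xi=(G_1)_{[k]}$, and
$$
\vv\big(A_p(G_1)_{[k]}\big)\leq S_k(p)\leq L_p+2k\log\|G_1\|.
$$
Hence $S_k(p)\approx L_p$.
\hfill$\blacksquare$\\

\noindent
{\it Proof of Theorem 5.1.}

{\it Convergence.} The matrices $W_jT$ define a Feller chain on the compact space of flags $V_1\subset\ldots\subset V_N\subset\C^m$, where $\dim V_k=k$. Start it from an ergodic stationary law, independently of $G_2,G_3,\ldots$ By Lemma 5.1(a), the subspace $V_k$ evolves by $K_{k,n}$, whose stationary law on the Grassmannian is unique by the proof of Lemma 5.2. Thus we can realize $V_k$ as the range of a matrix $\Xi^{(k)}$ with law $\mu_{k,n}$. Put
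$$
M_k(p)=\phi_n\big(W_pT\ldots W_2T\,\Xi^{(k)}\big)-\phi_n(\Xi^{(k)})-(p-1)\gamma_k(n).
$$
For invertible $k\times k$ matrices $C$, we have $\phi_n(\Xi C)=\phi_n(\Xi)+\log|\det C|^2$. Hence an increment of $M_k$ depends only on the current flag and on the next $W_j$. By Lemma 5.1(a), it has the form
$$
h(\Xi,\Xi')+\phi_n(\Xi')-\phi_n(\Xi)-\gamma_k(n).
$$
By (\ref{poisson}), $(M_k(p))_{k\leq N}$ is a martingale with stationary, ergodic and square integrable increments.

Next, $\vv(G_{p+1}^*T\Xi)-g(\Xi)$ has a square integrable law which does not depend on $\Xi$, and $\phi_n-g$ is bounded. Together with Lemma 5.3, this gives $S_k(p)-p\gamma_k(n)\approx M_k(p)$. The central limit theorem for such martingales \cite{Bi} proves convergence to a centered Gaussian vector. Its covariance satisfies
\begin{equation}\label{cov}
\Cov(S_k(p),S_l(p))=p\Sigma_{k,l}+O(\sqrt p).
\end{equation}

{\it A reversible observable.} Fix $k\leq l$. Let $\Theta_1$ have law $\mu_{l,n}$ and be independent of the $G_i$. Put $\Theta_{i+1}=G_{i+1}O_{i+1}$, where $O_{i+1}$ is a random basis of the range of $G_{i+1}^*T\Theta_i$. By Lemma 5.1(a), this is the stationary chain with kernel $K_{l,n}$, and
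$$
A_p\Theta_1=O_{p+1}D^*,\qquad D=(\Theta_1^*T\Theta_2)\ldots(\Theta_p^*T\Theta_{p+1}).
$$
Let $U$ consist of the first $k$ columns of the $l\times l$ identity matrix, and put
$$
S=\log|\det U^*DU|^2,\qquad h_i=h(\Theta_i,\Theta_{i+1}),\qquad g_i=g(\Theta_i).
$$
Given the past, the law of $\Theta_{p+1}$ is right unitarily invariant, so the range of $D^*U$ is uniformly distributed. Therefore $S-\vv(D^*U)$ has a square integrable law which depends only on $k$ and $l$. Lemma 5.3, applied to $\Theta_1U$ and to $\Theta_1$, gives $S\approx S_k(p)$ and $\sum_jh_j\approx S_l(p)$. By (\ref{cov}),
\begin{equation}\label{avg}
\Sigma_{k,l}=\lim_{p\to\infty}\frac1p\sum_{j=1}^p\Cov(S,h_j).
\end{equation}
The reversal $\Theta_i\mapsto\Theta_{p+2-i}$ preserves the law of the chain. It replaces $D$ by $D^*$ and thus leaves $S$ unchanged.

{\it Variation of the block size.} For $1\leq j\leq p$, let $F_j(q,q')$ be the mean of $S$ for the chain which starts from $\mu_{l,q}$, makes $j$ steps with kernel $K_{l,q}$ and then $p-j$ steps with kernel $K_{l,q'}$. Its density is proportional to
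$$
\exp\Big((q-l)\Big(\sum_{i=1}^jh_i-\sum_{i=2}^jg_i\Big)+(q'-l)\sum_{i=j+1}^p(h_i-g_i)\Big).
$$
Differentiating in this exponential family at $q=q'=n$, we get
\begin{eqnarray*}
\partial_qF_j&=&\Cov\Big(S,\;\sum_{i=1}^jh_i-\sum_{i=2}^jg_i\Big),\\
\partial_{q'}F_{p+1-j}&=&\Cov\Big(S,\;\sum_{i=p+2-j}^p(h_i-g_i)\Big)\\
&=&\Cov\Big(S,\;\sum_{i=1}^{j-1}h_i-\sum_{i=2}^jg_i\Big),
\end{eqnarray*}
where the last equation follows by reversal. Consequently,
\begin{equation}\label{key}
\Cov(S,h_j)=\partial_qF_j(n,n)-\partial_{q'}F_{p+1-j}(n,n).
\end{equation}

{\it Computation of $F_j$.} The right-hand side of (\ref{key}) can be found from the chain of rank $k$ alone. Put $U_1=U$, let $U_{i+1}$ be a random basis of the range of $\Theta_{i+1}^*T\Theta_iU_i$, and put $\Xi_i=\Theta_iU_i$. Then
$$
\vv(D^*U)=\sum_{i=1}^ph(\Xi_i,\Xi_{i+1}).
$$
By Lemma 5.1(b), $(\Xi_i)$ is a Markov chain with $j$ steps $K_q$ and $p-j$ steps $K_{q'}$. Its initial law $\eta_q$ is the image of $\mu_{l,q}$ under $\Theta\mapsto\Theta_{[k]}$, so $\eta_q\phi_q=I_{k,l}(q)$. As before, the law of $S-\vv(D^*U)$ depends only on $k$ and $l$. Summing (\ref{poisson}) along the chain, we obtain
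\begin{eqnarray*}
F_j(q,q')&=&{\rm const}+j\gamma_k(q)+(p-j)\gamma_k(q')+I_{k,l}(q)\\
&&-\,\eta_qK_q^j\phi_q+\eta_qK_q^j\phi_{q'}-\eta_qK_q^jK_{q'}^{p-j}\phi_{q'}.
\end{eqnarray*}
By Lemma 5.2, the second line equals
$$
-J(q,q)+J(q,q')-J(q',q')+O(\rho^j+\rho^{p-j})
$$
uniformly in a complex neighborhood of $(n,n)$. By Cauchy's estimates, this relation can be differentiated. Since $J$ is symmetric, its contributions to the two terms of (\ref{key}) cancel, and we are left with
$$
\Cov(S,h_j)=j\gamma_k'(n)+I_{k,l}'(n)-(j-1)\gamma_k'(n)+O(\rho^j+\rho^{p-j}).
$$
Inserting this into (\ref{avg}) completes the proof.
\hfill$\blacksquare$

\section{Examples}

\begin{Example}
{\rm For $a=1$, Theorem 4.2 gives $\Lambda(1)=n^2/w$, where $w$ is the smallest positive solution of $R(w)=n$. If only the linear term of $R$ is kept, we obtain $n\Tr(T^2)$, the growth rate for independent copies of $X_1$. Thus the higher terms of (\ref{R}) measure the effect of dependence, and they strictly increase this rate.}
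\end{Example}

\begin{Example}
{\rm Let $T=I$. For $m=n$, this is the free Poisson case in which the Raney numbers appear in \cite{LS}. The ground state is ${}_2F_1(-a,b+m;m;1-w)$ and
$$
\Lambda(a)=(n)_a\frac{\Gamma(2a+n+m-1)}{\Gamma(a+n+m-1)}.
$$
Under $\mu_{k,q}$, the matrix $\Xi^*\Xi$ is Wishart with $m+q-k$ degrees of freedom, and the range of $\Xi$ is uniformly distributed. With $\psi_k(x)=\sum_{i=0}^{k-1}\psi(x-i)$, Theorem 5.1 gives
$$
\Sigma_{k,l}=\psi_k'(n)+2\psi_k'(m+n-k)+\psi_k'(m+n-l).
$$
Hence, for $i\neq j$, the limit covariance of $p^{-1/2}\log s_i^2$ and $p^{-1/2}\log s_j^2$ is $(m+n+1-i-j)^{-2}$. For independent copies of $X_1$, which form a product of independent Gaussian matrices, it is zero.}
\end{Example}

\begin{Example}
{\rm If $T^2$ has two distinct eigenvalues, then (\ref{ode}) is the Heun equation. Take $n=1$, $a=2$ and $T^2={\rm diag}(1,x)$, where $0<x<1$. On quadratic forms in $|v_1|^2,|v_2|^2$, the operator $\mathcal L$ has the matrix
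$$
\begin{pmatrix}24&6&4\\24x&16x&24x\\4x^2&6x^2&24x^2\end{pmatrix}.
$$
By Theorem 4.2, its largest eigenvalue is $4/(w_1w_2)$, where $w_1,w_2\in(0,1)$ maximize $(w_2-w_1)^2\prod_jw_j(1-w_j)(1-xw_j)$. A direct expansion of either expression gives $24+6x+O(x^2)$.}
\end{Example}

\begin{Example}
{\rm Let $n=2$ and let $T$ be arbitrary. Put $z(r)=\E|T\xi|^{2r}$ for a standard Gaussian vector $\xi$. For $k=1$, we have
$$
\phi_2(\xi)=g(\xi)+\psi(1)+\frac{|T^2\xi|^2}{z(1)|T\xi|^2},
$$
and Gaussian integration by parts gives
$$
r\,\E\big(|T\xi|^{2r-2}|T^2\xi|^2\big)=z(r+1)-z(1)z(r).
$$
Since $I_{1,1}'(2)=2\partial_qJ(q,2)|_{q=2}$, the limit variance of $p^{-1/2}\log\|B_pB_p^*\|$ is
$$
\Sigma_{1,1}=\psi'(2)+3(\log z)''(1)+2\,\frac d{dr}\,\frac{z(r+1)-z(1)z(r)}{r\,z(1)z(r)}\bigg|_{r=1}.
$$}
\end{Example}

\end{document}
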